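\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\def\EE{\mathsf E}
\def\I{\mathcal I}
\def\cA{\mathcal A}
\def\cB{\mathcal B}
\def\cD{\mathcal D}
\def\cE{\mathcal E}
\def\cS{\mathcal S}
\def\e{\mathrm e}
\def\eps{\varepsilon}

\begin{document}

\title{Threshold Strategies for Repeated Mean Reversion Trading with Deadlines and Transaction Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study whether it is optimal to trade a mean-reverting price by thresholds when every position carries its own deadline. The price is a diffusion with affine drift and general volatility, on an open interval that contains the two break-even prices. Over a finite horizon the trader makes a limited or unlimited number of round trips, each long or short, and pays a fixed cost $c$ per trade. The deadline for closing a position is any continuous nondecreasing function of its opening time. We prove that each of the four trading decisions is governed by one price threshold, provided that the discount rate is zero or the long-run mean satisfies $|\theta|\le c$. This condition is sharp: whenever it fails, there are an Ornstein--Uhlenbeck model and deadlines for which no threshold strategy is optimal. For one round trip with a single deadline the condition is not needed. In this case, which Kitapbayev and Leung left open, we prove that the entry boundaries exist, are continuous, change direction at most once, satisfy smooth fit, and are uniquely characterized by a system of Volterra type.
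\end{abstract}

\begin{small}
\noindent JEL Classification: C61, G11

\noindent MSC2020: Primary 60G40, 91G10. Secondary 60J60, 35R35, 45G10.

\noindent Keywords: mean reversion, multiple stopping, holding period, transaction costs, free boundary
\end{small}

\section{Introduction}

Traders of mean-reverting spreads commonly buy below one level, sell short above another, and unwind once the price has come back far enough (Gatev et al., 2006; Avellaneda and Lee, 2010). They also limit the time for which a position may be held (Lipton and L\'opez de Prado, 2020). When that time runs out, they close the position and look for the next trade. We ask whether thresholds remain optimal when trades are costly and each entry starts a new clock.

Kitapbayev and Leung considered this question for one round trip. In Kitapbayev and Leung (2017), entry and exit share a single deadline. The problem without costs is solved there for the Ornstein--Uhlenbeck (OU) process, and the problem with costs is left open in Section 6. Kitapbayev and Leung (2018) allow costs and a general diffusion with affine drift, but give the trader a fresh exit window of fixed length upon entry. This makes the entry payoff independent of time, a property on which their argument for the shape of the entry region rests. The property is lost under a single deadline. It is also lost as soon as a second round trip is allowed within the horizon.

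In this paper the trader may make any number of round trips and may choose the direction of each. A position opened at time $t$ must be closed by $D(t)$, where $D$ is any continuous nondecreasing function. We obtain three results, under the standing assumptions of Section 2. In Section 3 we prove that threshold strategies are optimal for every volatility function and every such $D$, if the discount rate $r$ is zero or the long-run mean $\theta$ and the cost $c$ satisfy $|\theta|\le c$ (Theorem \ref{th:main}). This covers undiscounted trading, centered spreads, and positions that are marked to market. In Section 4 we solve the open single-deadline problem without this condition, including the version with the chooser option (Theorem \ref{th:single}). In Section 5 we show that the condition cannot be weakened for general deadlines, and that some condition is needed even for a fixed holding limit (Theorem \ref{th:fail}). To our knowledge these results are new. We prove continuity of the boundaries and integral equations only for the problem of Section 4.

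Our main device is to divide the advantage of waiting by the distance $|x-\theta|$ from the long-run mean. The functions for which this ratio increases toward $\theta$ form a cone. We show that the recursion from one trade to the next stays within this cone, and in particular that the cone contains the value of extending a deadline. For the single deadline we use sample paths of the price as barriers. Both arguments draw on the classical fact that a one-dimensional diffusion does not create sign changes (Karlin, 1968; Angenent, 1988). The integral equations come from the compensator of the value process, in the spirit of Jacka (1993), and the uniqueness proof adapts Peskir (2005).

Over an infinite horizon, optimal thresholds were found by Zervos et al.\ (2013), Leung and Li (2015), and Ngo and Pham (2016), among others. Over a finite horizon, Lipton and L\'opez de Prado (2020) optimize constant exit levels for one position, and Kitapbayev and Leung (2025) treat unlimited trading under the OU model. The closest result is that of Ha and Jeon (2026). They obtain four thresholds, with detailed regularity, for a positive diffusion with affine drift and asymmetric fees. In their model the number of trades is unlimited and the horizon is the only deadline. The differences of the value functions are then monotone in the price, which is in general false in our setting.

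\section{Problem overview}

Fix a horizon $T>0$ and a Brownian motion $B$ with its augmented filtration. The price follows
\begin{equation}
dX_u=\mu(\theta-X_u)\,du+\sigma(X_u)\,dB_u
\end{equation}
on an interval $\I=(a,b)$, possibly unbounded, where $\mu>0$ and $\theta\in\I$. We assume that $\sigma$ is positive, locally Lipschitz and of linear growth on $\I$, and that $X$ does not reach $a$ or $b$. Examples are the OU process, inhomogeneous geometric Brownian motion, and the CIR and Jacobi processes under their Feller conditions.

We write $X^{t,x}$ and $\EE_{t,x}$ when $X_t=x$, and use the following standard facts. We have $\EE_{t,x}\sup_{u\le T}X_u^2\le C(1+x^2)$, and $\e^{\mu u}(X_u-\theta)$ is a martingale. If $x\le y$, then $X^{t,x}\le X^{t,y}$. The law of $X^{t,x}_u$ has no atoms for $u>t$. Finally, $X$ reaches any given level in $\I$ within any given time with positive probability.

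Let $r\ge0$ be the discount rate and $c>0$ the cost of each purchase or sale. Put $\lambda=\mu+r$ and $H(x)=\mu\theta-\lambda x$, and define
\begin{equation}
x_*=\frac{\mu\theta-rc}{\lambda},\qquad x^*=\frac{\mu\theta+rc}{\lambda},\qquad
k(x)=\lambda(x_*-x)^++\lambda(x-x^*)^+ .
\end{equation}
Note that $k=(|H|-rc)^+$. Like Kitapbayev and Leung (2018), we assume throughout that the \emph{break-even prices} $x_*$ and $x^*$ lie in $\I$.

We say that a function $F(u,x)$ \emph{has drift} $f$ if
\[
\e^{-ru}F(u,X_u)-\int_t^u\e^{-rv}f\,dv
\]
is a local martingale. Here $f$ is a function of $(v,X_v)$ or an adapted process. The drift is \emph{at most} (\emph{at least}) $f$ if this process is a local supermartingale (submartingale). On a region, these terms refer to the process stopped on leaving it. Under linear growth the word ``local'' can be dropped. For example, $x-c$ has drift $\lambda(x^*-x)$ and $x+c$ has drift $\lambda(x_*-x)$.

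A \emph{deadline rule} is a continuous nondecreasing map $D:[0,T]\to[0,T]$ with $D(t)\ge t$. Long positions have index $i=1$ and sign $\eps_1=1$. Short positions have index $i=2$ and sign $\eps_2=-1$. A position of type $i$ opened at time $\tau$ must be closed by $D^i(\tau)$, where $D^1$ and $D^2$ are deadline rules. Thus $D^i\equiv T$ is a single deadline, and $D^i(t)=(t+T')\wedge T$ limits each holding period to $T'$. The rule $D^i(t)=t$ makes type $i$ useless, so one-sided trading is included.

A strategy consists of stopping times $t\le\tau_1\le\zeta_1\le\tau_2\le\cdots$ at which one unit is opened and closed, with the type chosen at each opening. We set $\tau_j=\zeta_j=\infty$ if the $j$th round trip is not made. Let $q_u\in\{-1,0,1\}$ be the position. By It\^o's formula the expected discounted profit is
\begin{equation}\label{profit}
\EE_{t,x}\Big[\int_t^T\e^{-r(u-t)}q_uH(X_u)\,du-c\sum_{j:\,\tau_j\le T}\big(\e^{-r(\tau_j-t)}+\e^{-r(\zeta_j-t)}\big)\Big].
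\end{equation}
Let $V^E_n(t,x)$ be its supremum over strategies with at most $n$ round trips, and let $V^E_\infty=\sup_nV_n^E$. Then $V_0^E=0$. For $1\le n\le\infty$, with $\infty-1=\infty$, the value of an open position with deadline $d$ and the payoff from opening a position are
\begin{align}
V_n^{i,L}(t,x;d)&=\sup_{t\le\zeta\le d}\EE_{t,x}\big[\e^{-r(\zeta-t)}\big(\eps_iX_\zeta-c+V^E_{n-1}(\zeta,X_\zeta)\big)\big],\\
G^i_n(t,x)&=V_n^{i,L}(t,x;D^i(t))-\eps_ix-c .
\end{align}
The entry and exit \emph{gaps} are the nonnegative functions
\begin{equation}
\Delta_n^i=V^E_n-G^i_n,\qquad \Gamma^i_n=V_n^{i,L}-(\eps_ix-c+V^E_{n-1}).
\end{equation}
The entry regions are $\cD^i_n=\{\Delta_n^i=0\}$. Since $\Delta^i_n(T,\cdot)=2c$, they contain no point with $t=T$. Replacing $X$ by $-X$ exchanges the two types, so we mostly argue for $i=1$.

\begin{lemma}\label{l:basic}
Let $1\le n\le\infty$.
\begin{enumerate}
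\item[(i)] The functions above are continuous and of linear growth, and
\begin{equation}\label{entry}
V_n^E(t,x)=\sup_{t\le\tau\le T}\EE_{t,x}\big[\e^{-r(\tau-t)}\max\{G^1_n,G^2_n,0\}(\tau,X_\tau)\big].
\end{equation}
\item[(ii)] It is optimal to open a position at the first visit to $\cD^1_n\cup\cD_n^2$, with the corresponding type $i$, to close it when $\Gamma_n^i$ first vanishes, and to repeat with $n-1$.
\item[(iii)] $V_n^E$ has drift $-\kappa$, where $0\le\kappa_u\le k(X_u)1_{\{(u,X_u)\in\cD^1_n\cup\cD^2_n\}}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For finite $n$, (i) and (ii) are the usual reduction of multiple stopping to single stopping (Carmona and Touzi, 2008). By induction each payoff is continuous and of linear growth. Hence so is each value, the discounted value is a supermartingale, and the first contact time is optimal (Peskir and Shiryaev, 2006, Section 2). The payoff $0$ in \eqref{entry} needs no separate rule, because a nonnegative supermartingale that reaches zero stays there.

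For a stopping time $\rho\in[t,T]$ we claim that
\begin{equation}\label{postpone}
0\le V_n^E(t,x)-\EE_{t,x}\big[\e^{-r(\rho-t)}V^E_n(\rho,X_\rho)\big]\le\EE_{t,x}\int_t^\rho\e^{-r(u-t)}k(X_u)\,du .
\end{equation}
The first inequality is the supermartingale property. For the second, take any strategy and postpone to $\rho$ all trades made before $\rho$. The deadlines are respected, since $\zeta\vee\rho\le D^i(\tau\vee\rho)$. Before $\rho$ we lose the rate $q_uH(X_u)$ in \eqref{profit}, and we save the rate $rc$ for each trade already postponed. There is at least one such trade when $q_u\ne0$, so the net rate of loss is at most $k(X_u)$.

By \eqref{profit} and $\EE|X_u^{t,x}-X_u^{t,y}|=\e^{-\mu(u-t)}|x-y|$, each $V_n^E$ is $1$-Lipschitz in $x$. With \eqref{postpone}, this gives local equicontinuity and linear growth uniformly in $n$. So (i) and \eqref{postpone} pass to $n=\infty$ by monotone convergence. Now follow the rule in (ii) with $n=\infty$ for $j$ round trips. Then $V^E_\infty(t,x)$ is their expected profit plus $\EE_{t,x}[\e^{-r(\zeta_j-t)}V_\infty^E(\zeta_j,X_{\zeta_j});\,\zeta_j\le T]$. As $V^E_\infty\ge0$ and $c>0$, formula \eqref{profit} bounds the expected number of trips uniformly in $j$. The remainder therefore tends to zero, which proves (ii).

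Finally, \eqref{postpone} shows that the Doob--Meyer compensator $A$ of $\e^{-ru}V_n^E(u,X_u)$ satisfies $0\le dA_u\le\e^{-ru}k(X_u)du$. It is flat off the contact set (Karatzas and Shreve, 1998, Appendix D), and also once the value has reached zero. This is (iii).
\end{proof}

\begin{lemma}\label{l:loc}
We have $\cD_n^1\subset\{x<x_*\}$ and $\cD^2_n\subset\{x>x^*\}$. For $t<d$, we have $\Gamma^1_n(t,x;d)>0$ if $x\le x^*$, and $\Gamma^2_n(t,x;d)>0$ if $x\ge x_*$.
\end{lemma}

\begin{proof}
We first show that if $F(u,y)\ge0$ has drift at most $\lambda(x-y)$ for $(u,y)$ near $(t,x)$ with $u\ge t$, then $F(t,x)>0$. Let $\rho=t+\delta$ if $X_{t+\delta}\le x$, and $\rho=t+2\delta$ otherwise. Then
\[
F(t,x)\ge\EE_{t,x}\int_t^\rho\e^{-r(u-t)}\lambda(X_u-x)\,du-O(\delta^2)=\lambda\delta\,\EE_{t,x}(X_{t+\delta}-x)^+-O(\delta^2),
\]
where the first error term accounts for stopping at the exit from the neighborhood. The main term has order $\delta^{3/2}$, so $F(t,x)>0$. By symmetry the same holds for the drift bound $\lambda(y-x)$.

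Suppose that $(t,x)\in\cD^1_n$ with $x\ge x_*$, and let $d=D^1(t)$. Then $\Gamma_n^1(t,x;d)=(V_n^E-V_{n-1}^E)(t,x)+2c>0$. Hence $t<d$, and $V_n^{1,L}(\cdot\,;d)$ has drift zero near $(t,x)$. For $u\ge t$ put
\[
F(u,y)=V_n^E(u,y)-V_n^{1,L}(u,y;d)+y+c .
\]
Since $D^1(u)\ge d$, we have $F\ge\Delta_n^1\ge0$. Its drift near $(t,x)$ is at most $\lambda(x_*-y)\le\lambda(x-y)$, and yet $F(t,x)=0$. This contradiction locates the entry regions.

By Lemma \ref{l:basic}(iii), the drift of $\Gamma^1_n$ is at most $\lambda(y-x^*)+k(y)1_{\cD^1_{n-1}\cup\cD^2_{n-1}}$, where $\cD^i_0=\emptyset$. For $x\in[x_*,x^*]$ the indicator vanishes near $(t,x)$, so the first paragraph gives $\Gamma_n^1(t,x;d)>0$. Below $x_*$ the drift is at most zero, and $X$ reaches $x_*$ before $d$ with positive probability. Thus $\Gamma^1_n>0$ there too.
\end{proof}

The last lemma provides sample paths that we will fix and use as deterministic barriers.

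\begin{lemma}\label{l:path}
Let $F$ be continuous with $F(t,y)<0$, and let $\rho\in[t,T]$ be a stopping time. Suppose that $\e^{-ru}F(u,X_u^{t,y})$, stopped at the earlier of $\rho$ and its first zero, is a supermartingale. Then with positive probability $F(u,X_u^{t,y})<0$ for all $u\in[t,\rho]$.
\end{lemma}

\begin{proof}
Otherwise the stopped process ends at zero almost surely, and $F(t,y)\ge0$.
\end{proof}

\section{Repeated trading with sequential deadlines}

In this section we assume that
\begin{equation}\label{A}
r=0\quad\text{or}\quad|\theta|\le c .
\end{equation}
Equivalently, $x_*\le\theta\le x^*$. The following theorem is the main result of the paper.

\begin{theorem}\label{th:main}
Assume \eqref{A}. Let $D^1,D^2$ be any deadline rules and let $1\le n\le\infty$. For $0\le t<d\le T$ there are thresholds
\[
b_n^{1,E}(t),\ b_n^{2,L}(t;d)\in[a,x_*),\qquad b_n^{2,E}(t),\ b^{1,L}_n(t;d)\in(x^*,b]
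\]
such that, for $x\in\I$,
\begin{align*}
\Delta^1_n(t,x)=0&\iff x\le b_n^{1,E}(t),&\Gamma^1_n(t,x;d)=0&\iff x\ge b_n^{1,L}(t;d),\\
\Delta^2_n(t,x)=0&\iff x\ge b_n^{2,E}(t),&\Gamma^2_n(t,x;d)=0&\iff x\le b_n^{2,L}(t;d).
\end{align*}
Thus, with $n$ round trips available, it is optimal to wait until $X_t\le b^{1,E}_n(t)$ or $X_t\ge b_n^{2,E}(t)$, and then to go long or short respectively. The position is closed at its exit threshold or at its deadline, whichever comes first, and the rule is repeated with $n-1$.
\end{theorem}

A threshold at an endpoint of $\I$ means that the trade is not made at that time. If positions are marked to market, the gain is $\int\e^{-ru}q_u\,dX_u$, and $H(x)$ in \eqref{profit} becomes $\mu(\theta-x)$. This is $\mu/\lambda$ times our problem for the price $X-\theta$ and the cost $c\lambda/\mu$, for which \eqref{A} holds automatically.

The gaps need not be monotone in the price. For one long round trip under the OU model, the entry gap vanishes at low prices, while at high prices it equals the decreasing function $V_1^E+2c$. We therefore use a weaker property. Let $\cS^-$ and $\cS^+$ consist of the continuous functions $F$ of linear growth on $\I$ for which, respectively,
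\[
\frac{F(x)}{\theta-x}\ \text{is nondecreasing on }(a,\theta),\qquad
\frac{F(x)}{x-\theta}\ \text{is nonincreasing on }(\theta,b).
\]
Put $\cS=\cS^-\cap\cS^+$. Each of these three cones is closed under sums, maxima and minima. Each contains the nonnegative constants and all real multiples of $x-\theta$.

\subsection{Trading on a grid}

Let $h=2^{-j}T$. We first allow trades only at multiples of $h$, with several trades at one date permitted, and round the deadlines up to this grid. Until Section 3.4, all dates are grid dates and all values are those of the grid problem. Put $PF(x)=\e^{-rh}\EE_{0,x}F(X_h)$. For a sequence of functions $(g_t)$, write $\cA g_t=Pg_{t+h}-g_t$.

\begin{lemma}\label{l:P}
If $F\in\cS^-$ and $F\ge0$ on $\I$, then $PF\in\cS^-$. The same holds for $\cS^+$ and $\cS$.
\end{lemma}

\begin{proof}
Let $x<y<\theta$, and take any $\alpha$ with $PF(y)<\alpha\e^{-\lambda h}(\theta-y)$. Then $\alpha>0$. Put $\Phi(z)=F(z)-\alpha(\theta-z)$. If $\Phi(z)<0$, then $z<\theta$, and $\Phi<0$ on $(a,z]$ because $F\in\cS^-$.

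The function $\phi(u,z)=\e^{-r(h-u)}\EE_{u,z}\Phi(X_h)$ is continuous with drift zero, and $\phi(0,y)<0$. Lemma \ref{l:path} gives a continuous path $\gamma$ with $\gamma(0)=y$ and $\phi(u,\gamma(u))<0$ on $[0,h]$. Run $X^{0,x}$ until it meets $\gamma$ or time reaches $h$. In the second case it ends below $\gamma(h)$, so in both cases $\phi$ ends negative. Hence $\phi(0,x)<0$, that is, $PF(x)<\alpha\e^{-\lambda h}(\theta-x)$. Taking the infimum over $\alpha$ proves the claim for $\cS^-$. The rest follows by symmetry.
\end{proof}

Let $s(x)=x-c$ and $p(x)=-x-c$ be the cash flows of a sale and a purchase. Then
\begin{equation}\label{sp}
\begin{aligned}
Ps-s&=-(1-\e^{-\lambda h})(x-\theta)+(1-\e^{-rh})(c-\theta),\\
Pp-p&=(1-\e^{-\lambda h})(x-\theta)+(1-\e^{-rh})(c+\theta).
\end{aligned}
\end{equation}
By \eqref{A} both constant terms are nonnegative, so both functions belong to $\cS$.

Let $W_{n,t}$ be the grid version of $V_n^E(t,\cdot)$. We prove by induction on finite $n$ that
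\begin{equation}\label{IH}
\cA W_{n,t}\in\cS\qquad\text{for all }t<T .
\end{equation}
This is clear for $n=0$. Assume it for $n-1$.

\subsection{Optimal exit problem}

Consider a long position. Its exit payoff is $g_t=s+W_{n-1,t}$, and $\cA g_t\in\cS$ by \eqref{sp} and the induction hypothesis. Its value $U_t^d$ with deadline $d$ satisfies $U^d_d=g_d$ and $U_t^d=\max\{g_t,PU^d_{t+h}\}$. So the gap $\Gamma_t^d=U_t^d-g_t$ satisfies $\Gamma^d_d=0$ and, for $t<d$,
\begin{equation}
\Gamma_t^d=(y_t^d)^+,\qquad y^d_t=\cA g_t+P\Gamma^d_{t+h}.
\end{equation}
Backward induction and Lemma \ref{l:P} give
\begin{equation}\label{exitcone}
\Gamma_t^d\in\cS,\qquad y_t^d\in\cS,\qquad PU^d_{t+h}-U_t^d=y_t^d\wedge0\in\cS .
\end{equation}

The key step concerns the value of additional holding time.

\begin{lemma}\label{l:ext}
For $t\le d\le d'\le T$, the function $w_t=U_t^{d'}-U_t^d$ is nonnegative and belongs to $\cS$.
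\end{lemma}

\begin{proof}
At $t=d$ we have $w_d=\Gamma_d^{d'}$, and the claim holds. Suppose that it holds at $t+h\le d$. Then $y_t^{d'}=y_t^d+Pw_{t+h}$ with $Pw_{t+h}\ge0$. Considering the two signs of $y_t^d$, we find
\[
w_t=(y_t^d+Pw_{t+h})^+-(y_t^d)^+=\big(Pw_{t+h}+(y_t^d\wedge0)\big)^+ .
\]
This belongs to $\cS$ by Lemma \ref{l:P} and \eqref{exitcone}.
\end{proof}

\subsection{Optimal entry problem}

Fix $t<T$, and let $d\le d'$ be the deadlines of long positions opened at $t$ and at $t+h$. The long entry payoff is $G^1_t=p+U_t^d$. If $d>t$, then
\begin{equation}\label{AG}
\cA G^1_t=(Pp-p)+P\big(U^{d'}_{t+h}-U^d_{t+h}\big)+(y^d_t\wedge0).
\end{equation}
If $d=t$, then $\cA G^1_t=(Pp-p)+\cA g_t+P\Gamma^{d'}_{t+h}$. In both cases every term is in $\cS$. Hence $\cA G_t^1\in\cS$, and by symmetry $\cA G^2_t\in\cS$.

Write $W_t=W_{n,t}$, so that $W_T=0$ and $W_t=\max\{G^1_t,G_t^2,PW_{t+h}\}$. We claim that
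\begin{equation}\label{side}
G_t^1<W_t\ \text{ on }(\theta,b),\qquad G_t^2<W_t\ \text{ on }(a,\theta).
\end{equation}
Let $x>\theta$. If $\Gamma_t^d(x)=0$, then $G^1_t(x)=W_{n-1,t}(x)-2c<W_t(x)$. Otherwise $d>t$ and $y_t^d(x)>0$. Then \eqref{sp} and \eqref{AG} give $\cA G_t^1(x)>0$, and so $G_t^1(x)<PG^1_{t+h}(x)\le W_t(x)$. The second inequality is symmetric.

Now put $\Delta_t=W_t-G^1_t$, which is nonnegative on all of $\I$, and
\[
z_t=PW_{t+h}-G^1_t=\cA G_t^1+P\Delta_{t+h}.
\]
By \eqref{side}, short entry plays no role below $\theta$. Therefore
\begin{equation}
\Delta_t=z_t^+\quad\text{and}\quad\cA W_t=z_t\wedge0\qquad\text{on }(a,\theta).
\end{equation}
Starting from $\Delta_T=2c$, backward induction and Lemma \ref{l:P} show that $z_t$, $\Delta_t$ and $\cA W_t$ belong to $\cS^-$. Symmetrically, $W_t-G_t^2$ and $\cA W_t$ belong to $\cS^+$. This proves \eqref{IH} for $n$ and completes the induction.

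\begin{remark}\rm
The middle term of \eqref{AG} is the gain from receiving a later deadline by entering later. Its counterpart $-V_t^{1,L}(0,x;T')$ is missing from the formula for $H^{1,E}$ in Section 3.2 of the arXiv version of Kitapbayev and Leung (2018). We do not use the entry results of that paper.
\end{remark}

\subsection{Continuous trading}

\begin{proof}[Proof of Theorem \ref{th:main}]
Let $n$ be finite, and let $t$ and $d$ be dyadic multiples of $T$. Rounding all trading times up turns any strategy into a grid strategy, because the deadline rules are nondecreasing. Conversely, a grid strategy becomes admissible for the original deadlines if each closing time $\zeta$ is replaced by $\zeta\wedge D^i(\tau)$. Both operations move at most $2n$ trades by at most $h$. By \eqref{profit}, they change the expected profit by at most $Cnh(1+|x|)$. The same applies when the trader starts with an open position with deadline $d$. Hence the grid values converge to the original values as $h\to0$.

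Monotonicity of the ratios defining $\cS^\pm$ survives pointwise limits. Letting $h\to0$, using continuity in $(t,d)$, and then letting $n\to\infty$, we obtain
\[
\Delta_n^1(t,\cdot)\in\cS^-,\qquad\Delta_n^2(t,\cdot)\in\cS^+,\qquad\Gamma^i_n(t,\cdot\,;d)\in\cS
\]
for all $t\le d$ and $1\le n\le\infty$. A nonnegative member of $\cS^-$ that vanishes at some $y<\theta$ vanishes on $(a,y]$, and the mirror statement holds for $\cS^+$. By Lemma \ref{l:loc} and \eqref{A}, for $t<d$ the zeros of $\Delta_n^1$ and $\Gamma_n^2$ lie below $x_*\le\theta$. The zeros of $\Delta_n^2$ and $\Gamma^1_n$ lie above $x^*\ge\theta$. The zero sets are closed in $\I$, so they have the stated form. Optimality is Lemma \ref{l:basic}(ii).
\end{proof}

\section{Chooser strategy with a single deadline}

We now drop \eqref{A} and take $n=1$ and $D^1\equiv T$. The chooser strategy has $D^2\equiv T$. The long-short strategy has $D^2(t)=t$. In that case the upper boundaries below are set equal to $b$, and the conditions on them are omitted. The short-long strategy follows by symmetry. We suppress $n$ and write $V=V^E_1$. The payoffs $G^i$ now come from ordinary single stopping problems, which are treated in Kitapbayev and Leung (2017, 2018).

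Let $\cB$ be the class of pairs $\beta=(\beta^1,\beta^2)$ of continuous functions
\[
\beta^1:[0,T]\to[a,x_*],\qquad\beta^2:[0,T]\to[x^*,b],\qquad\beta^1(T)=a,\quad\beta^2(T)=b,
\]
with values in the extended real line. For $\beta\in\cB$ define
\begin{equation}
V^\beta(t,x)=\int_t^T\e^{-r(u-t)}\,\EE_{t,x}\big[k(X_u)1_{\{X_u\le\beta^1(u)\text{ or }X_u\ge\beta^2(u)\}}\big]\,du .
\end{equation}

\begin{theorem}\label{th:single}
Under the assumptions of Section 2, the single-deadline problem with one round trip has the following solution.
\begin{enumerate}
\item[(i)] There is a pair $(b^{1,E},b^{2,E})\in\cB$ with $\cD^1=\{x\le b^{1,E}(t)\}$ and $\cD^2=\{x\ge b^{2,E}(t)\}$. If $a=-\infty$, then $b^{1,E}(t)$ is finite for $t<T$, and likewise for $b^{2,E}$ if $b=\infty$.
\item[(ii)] For some $\hat t\in[0,T]$, the boundary $b^{1,E}$ is nondecreasing on $[0,\hat t\,]$ and nonincreasing on $[\hat t,T]$. The same holds for $-b^{2,E}$, with its own turning time.
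\item[(iii)] We have $V=V^\beta$ for $\beta=(b^{1,E},b^{2,E})$. The derivative $V_x$ is continuous on $[0,T)\times\I$, and $V_x=G^i_x$ at $(t,b^{i,E}(t))$ whenever $b^{i,E}(t)\in\I$.
\item[(iv)] The pair $(b^{1,E},b^{2,E})$ is the only $\beta\in\cB$ such that, for all $t<T$ and $i=1,2$,
\begin{equation}\label{volterra}
\begin{aligned}
V^\beta(t,\beta^i(t))&=G^i(t,\beta^i(t))&&\text{if }\beta^i(t)\in\I,\\
V^\beta(t,\cdot)&\ge G^i(t,\cdot)&&\text{otherwise.}
\end{aligned}
\end{equation}
\end{enumerate}
\end{theorem}

Under the OU model the boundaries are finite before $T$. They are then the unique finite solution in $\cB$ of the Volterra equations in the first line of \eqref{volterra}.

The turn in (ii) does occur. As observed by Kitapbayev and Leung (2017), a trader with the chooser option may sell and buy at the optimal times of the two exit problems, in whichever order they come. Hence
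\begin{equation}\label{decouple}
V\ge V^{1,L}+V^{2,L}=G^1+\Gamma^2=G^2+\Gamma^1 .
\end{equation}
For the OU model with $r=0$, recurrence gives $\Gamma^2(t,x;T)>0$ for each fixed $x$ once $T-t$ is large. So $b^{1,E}(t)$, which depends only on $T-t$, tends to $-\infty$ both as $T-t\to\infty$ and as $T-t\to0$. With much time left the trader waits for a better price, and with little time left only an extreme price covers the costs.

\begin{proof}[Proof of Theorem \ref{th:single}]
Write $\Delta=\Delta^1$, $\Gamma=\Gamma^1(\cdot\,;T)$ and $\cE=\{\Gamma=0\}$. Then $\Delta=V-\Gamma+2c$.

\smallskip
\emph{Step 1: the drift of the gap.} By time homogeneity, $V$ is nonincreasing in $t$. Also,
\[
\Gamma(t,x)=\sup_{\zeta\le T-t}\EE_{0,x}\int_0^\zeta\e^{-ru}\lambda(x^*-X_u)\,du
\]
is nonincreasing in $t$ and in $x$. Thus the closed set $\cE$ contains $\{T\}\times\I$ and is stable under increasing $t$ or $x$. In particular, $X$ spends no time on its boundary. For $t<T$ it lies in $\{x>x^*\}$ by Lemma \ref{l:loc}. Postponing the sale, as in \eqref{postpone}, shows that the compensator of $V^{1,L}$ is absolutely continuous. Hence $\Gamma$ has drift $\lambda(x-x^*)$ off $\cE$ and zero on $\cE$.

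It follows that $\Delta$ has drift $\lambda(x_*-x)+k1_\cE-\kappa$, with $\kappa$ from Lemma \ref{l:basic}(iii). We have $\cD^2\subset\cE$ by \eqref{decouple}, and in the long-short case $\cD^2$ is empty. Therefore
\begin{equation}\label{driftD}
\text{the drift of }\Delta\text{ is }
\begin{cases}
\text{at most }\lambda(x_*-x)&\text{off }\cE,\\
\text{at least }\lambda(x_*-x)&\text{off }\cD^1 .
\end{cases}
\end{equation}

\smallskip
\emph{Step 2: the function $\Delta(t,\cdot)\wedge2c$ is nondecreasing.} Let $t<T$, $x<y$ and $\Delta(t,y)<\eps<2c$. We show that $\Delta(t,x)<\eps$. For $u\ge t$ put
\[
\psi(u,z)=z+c-(\theta+c-\eps)\e^{r(u-t)}-(z-\theta)\e^{\lambda(u-t)},\qquad Z=\Delta-\psi .
\]
The function $\psi$ has drift $\lambda(x_*-z)$, is nonincreasing in $z$, and equals $\eps$ at $u=t$. By \eqref{driftD} and Lemma \ref{l:path}, there is a continuous path $\gamma$ in $\{Z<0\}$ from $(t,y)$ to some point $(t_1,z_1)\in\cE$.

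If $t_1<T$, we extend this path as follows. We have $z_1>x^*$ and
\[
\psi(t_1,z_1)>\Delta(t_1,z_1)\ge2c>\psi(t,z_1).
\]
The function $u\mapsto\e^{-r(u-t)}\psi_u(u,z_1)$ is monotone. At $u=t$ it equals $\lambda(x_*-z_1)+r\eps\le\lambda(x^*-z_1)<0$, and by the last display it is positive somewhere in $(t,t_1)$. So it is positive on $[t_1,T]$. Along $[t_1,T]\times\{z_1\}\subset\cE$, the function $Z=V+2c-\psi$ therefore decreases. Setting $\gamma=z_1$ on $[t_1,T]$, we have $Z(u,\gamma(u))<0$ on all of $[t,T]$.

Run $X^{t,x}$ until it meets $\gamma$, enters $\cD^1$, or time reaches $T$. At the final point $(u,z)$ we have $z\le\gamma(u)$. We also have $\Delta(u,z)\le\Delta(u,\gamma(u))$ in each of the three cases, because $\Delta=0$ on $\cD^1$ and $\Delta(T,\cdot)=2c$. As $\psi$ is nonincreasing in $z$, it follows that $Z(u,z)\le Z(u,\gamma(u))<0$. Until that time the discounted $Z$ is a submartingale by \eqref{driftD}. Hence $Z(t,x)<0$, as required.

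Consequently $\cD^1=\{x\le b^{1,E}(t)\}$ for some $b^{1,E}:[0,T]\to[a,x_*)$ with $b^{1,E}(T)=a$. This function is upper semicontinuous because $\cD^1$ is closed.

\smallskip
\emph{Step 3: continuity and finiteness.} We use the standard quadratic barrier for obstacle problems (Caffarelli, 1998). Consider a box $[t,t']\times J$ with $J=[x-\eta,x+\eta]\subset(a,x_*)$. Let $\omega$ be the maximum of $\Delta$ on the box and $\alpha=\lambda(x_*-x-\eta)>0$. Suppose that $\phi\ge0$ is smooth, has drift at most $\alpha$ in the box, and dominates $\Delta$ on the sides $z=x\pm\eta$ and $u=t'$. By \eqref{driftD}, the discounted $\Delta-\phi$ is a submartingale until $X$ reaches one of these sides or $\cD^1$. It is then nonpositive, so $\Delta(t,x)\le\phi(t,x)$.

Fix $t_0$. If $b^{1,E}(t_0)=a$, upper semicontinuity gives continuity at $t_0$. Otherwise take $J\subset(a,b^{1,E}(t_0))$ and $\phi=\omega(z-x)^2/\eta^2$. Since $\Delta(t_0,\cdot)=0$ on $J$, we have $\omega\to0$ as $t,t'\to t_0$. So for all $t<t'$ close enough to $t_0$,
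\[
b^{1,E}(t')\ge x+\eta\quad\Longrightarrow\quad b^{1,E}(t)\ge x .
\]
With $t'=t_0$ this gives left continuity. With $t'\downarrow t_0$ along a sequence that realizes the upper limit, it shows that the right limit $b^{1,E}(t_0+)$ exists.

Suppose that $b^{1,E}(t_0+)<b^{1,E}(t_0)$. Choose a compact interval $J$ strictly between these numbers, and $\delta>0$ such that $0<\Delta<2c$ on $(t_0,t_0+\delta]\times J$. There the drift of $\Delta$ is exactly $\lambda(x_*-z)$. Take $x<y$ in the interior of $J$. Stop $X^{t_0,x}$ and $X^{t_0,y}$ at the time $\rho$ when one of them leaves $J$, or at $t_0+\delta$. By Step 2,
\[
0=\Delta(t_0,y)-\Delta(t_0,x)\ge\EE\int_{t_0}^\rho\e^{-r(u-t_0)}\lambda\big(X_u^{t_0,y}-X_u^{t_0,x}\big)\,du>0 .
\]
This contradiction proves continuity.

Now let $a=-\infty$ and $t<T$. Stopping at $x_*$, at $\cD^1$ or at $T$ and using \eqref{driftD}, we see that $\Delta\le\max_{u}\Delta(u,x_*)$ on $\{z\le x_*\}$. Take $t'=T$, $\eta=|x|/2$ and
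\[
\phi(u,z)=\omega\Big(\frac{(z-x)^2}{\eta^2}+\frac{u-t}{T-t}\Big).
\]
As $x\to-\infty$, the drift of $\phi$ stays bounded by linear growth, while $\alpha\to\infty$. So $\Delta(t,x)=0$ for all sufficiently low $x$. By symmetry, (i) is proved.

\smallskip
\emph{Step 4: at most one turn.} If (ii) fails for $b^{1,E}$, there are $t_1<t_2<t_3$ and $x_0<y$ with
\[
b^{1,E}(t_2)<x_0<y<b^{1,E}(t_1)\wedge b^{1,E}(t_3).
\]
Let $\mathbb L$ be the generator of $X$. Now let $\psi=0$ on $(a,x_0]$, and on $[x_0,b)$ let $\psi$ solve
\[
\mathbb L\psi-r\psi=\lambda(x_*-z),\qquad\psi(x_0)=\psi'(x_0)=0 .
\]
Then $\psi''(x_0+)>0$. At a first zero of $\psi'$ in $(x_0,x_*)$ the equation would give $\psi''>0$, which is impossible. So $\psi>0$ on $(x_0,x_*]$. Put $Z=\Delta-\psi$. Then $Z\le0$ on $\cD^1$, and $Z<0$ only where $z>x_0$. By \eqref{driftD}, the drift of $Z$ is at least zero on $\{Z>0\}$ and at most zero on $\{Z<0\}\setminus\cE$.

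For $j=1,3$ we construct a path $\gamma_j$ in $\{Z<0\}$ from $(t_j,y)$ up to time $T$. The function $\bar Z=Z+\Gamma=V+2c-\psi$ dominates $Z$ and is nonincreasing in time. Stop $X^{t_j,y}$ on entering $\cE\cup\{\bar Z\le-1\}$. Before that time $Z\ge-1-\Gamma$, which provides the integrability needed in Lemma \ref{l:path}. The lemma gives a path in $\{Z<0\}$ that ends at a point where $\bar Z<0$. We continue it at a constant level.

Next, $Z(t_2,x_0)>0$ and $x_0<\gamma_1(t_2)$. While $Z$ stays positive, $X^{t_2,x_0}$ stays below $\gamma_1$, where $\psi$ is bounded. Lemma \ref{l:path}, applied to $-Z$, gives a path $\gamma_2$ in $\{Z>0\}$ from $(t_2,x_0)$ up to time $T$. It avoids $\cD^1$, so $\gamma_2(t_3)>y=\gamma_3(t_3)$. Since $\gamma_2$ meets neither of the other paths,
\[
x_0<\gamma_3(T)<\gamma_2(T)<\gamma_1(T).
\]
At these four points $\chi=\psi-2c=-Z(T,\cdot)$ has the signs $-,+,-,+$. Hence $\chi$ has a positive local maximum at some $z'>x_0$ and a negative local minimum at some $z''>z'$. But $\mathbb L\chi-r\chi=\lambda(x^*-z)$ on $(x_0,b)$, which forces $z'\ge x^*\ge z''$. This contradiction proves (ii).

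\smallskip
\emph{Step 5: representation and smooth fit.} In the interior of $\cD^1$ the drift of $\Delta$ vanishes, so $\kappa=k$ there by Step 1. The same holds in the interior of $\cD^2$. The process spends no time on the two continuous boundaries. Hence $V$ has drift $-k1_{\cD^1\cup\cD^2}$, and $V(T,\cdot)=0$ gives the representation.

On a compact rectangle in $[0,T]\times\I$, solve $v_t+\mathbb Lv-rv=-k1_{\cD^1\cup\cD^2}$ with terminal and lateral data $V$. There is a continuous solution that is locally in the parabolic Sobolev space $W^{1,2}_p$ for all finite $p$ (Lieberman, 1996, Chapter VII). It equals $V$ by the It\^o--Krylov formula, so $V_x$ is continuous by Sobolev embedding. The same argument applies to $G^i$. Smooth fit follows because $V-G^i$ attains its minimum on $\cD^i$. This proves (iii), and shows that the optimal pair satisfies \eqref{volterra}.

\smallskip
\emph{Step 6: uniqueness.} Let $\beta\in\cB$ satisfy \eqref{volterra}, and put $\cD^\beta=\{x\le\beta^1(t)\text{ or }x\ge\beta^2(t)\}$. By the Markov property, $V^\beta$ has drift $-k1_{\cD^\beta}$. By Step 1, $G^1=\Gamma-2c$ has drift $-k$ on $\{x\le x_*\}$. Started below $\beta^1$, the process meets $\beta^1$ before $T$, because $\beta^1(T)=a$. Hence $V^\beta=G^1$ on $\{x\le\beta^1(t)\}$, and likewise $V^\beta=G^2$ on $\{x\ge\beta^2(t)\}$. So $V^\beta$ is the value of entering at the first visit to $\cD^\beta$, and $V^\beta\le V$.

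Suppose that $\beta^1(t)<b^{1,E}(t)$ for some $t$. By continuity, a rectangle $[t,t+\delta]\times J$ lies strictly between the two curves. Take $x\in\I$ below $J$, and below $\beta^1(t)$ if $\beta^1(t)>a$. By the previous paragraph or the second line of \eqref{volterra}, we have $V^\beta(t,x)\ge G^1(t,x)=V(t,x)$. Let $\rho$ be the time when $X^{t,x}$ meets $b^{1,E}$. Since $V\ge V^\beta$,
\[
0\ge(V-V^\beta)(t,x)\ge\EE_{t,x}\int_t^\rho\e^{-r(u-t)}k(X_u)1_{\{X_u>\beta^1(u)\}}\,du .
\]
The right side is positive, because with positive probability $X$ enters the interior of the rectangle before $\rho$. Therefore $\beta^1\ge b^{1,E}$, and symmetrically $\beta^2\le b^{2,E}$.

It follows that $V^\beta=V$ on $\cD^1\cup\cD^2$. Let $\tau$ be the optimal entry time, capped at $T$. Then
\[
V(t,x)=\EE_{t,x}\big[\e^{-r(\tau-t)}V^\beta(\tau,X_\tau)\big]\le V^\beta(t,x).
\]
So $V=V^\beta$. In particular $V=G^1$ below $\beta^1$ and $V=G^2$ above $\beta^2$. This gives $\beta^1\le b^{1,E}$ and $\beta^2\ge b^{2,E}$, and proves (iv).
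\end{proof}

\section{Failure of threshold strategies}

We finally show that \eqref{A} cannot be removed from Theorem \ref{th:main}. A \emph{threshold rule} buys at the first time the price is at or below a given function of time, or sells at the first time it is at or above one. The function may depend on the number of remaining trips and on the current deadline. We call the rule optimal if it is optimal from every starting point.

\begin{theorem}\label{th:fail}
Let $X$ be an OU process with constant volatility $\sigma$, and let $r>0$.
\begin{enumerate}
\item[(i)] If $|\theta|>c$, there are $T$ and deadline rules such that, for $n=1$ and all small $\sigma$, no threshold entry rule is optimal.
\item[(ii)] If $\theta\ne0$ and $c$ is small enough, there are $T$ and $T'$ such that, for $D^1(t)=D^2(t)=(t+T')\wedge T$, $n=2$ and all small $\sigma$, one of the two types of position has no optimal threshold exit rule.
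\end{enumerate}
\end{theorem}

Thus, for given $(\mu,\theta,r,c)$, threshold strategies are optimal for all volatility functions, horizons, deadline rules and numbers of round trips if and only if \eqref{A} holds.

\begin{proof}
We reduce both parts to the deterministic problem with $\sigma=0$. Suppose that this problem has two price paths $y_0,y_1$ starting at time $t_0$, and a number $\eta>0$, such that:
\begin{enumerate}
\item[(a)] $y_1<y_0$ if the decision is a purchase, and $y_1>y_0$ if it is a sale;
\item[(b)] along $y_0$, every optimal strategy acts before $t_0+\eta$;
\item[(c)] acting at once from $(t,y_1(t))$ is strictly suboptimal for all $t\in[t_0,t_0+\eta]$.
\end{enumerate}
The OU process differs from the deterministic path by $\sigma$ times a process that does not depend on the initial price and has an integrable supremum. So for finite $n$, all payoffs and values differ from their deterministic versions by $O(\sigma)$, uniformly in the starting point. By (b) and continuity, for small $\sigma$ an optimal rule started at $(t_0,y_0(t_0))$ acts before $t_0+\eta$ and close to $y_0$, with probability close to one. If it is a threshold rule, then by (a) it acts at once from $(t,y_1(t))$ for some $t<t_0+\eta$. By (c) and compactness, the loss from doing so is at least a positive constant minus $O(\sigma)$. This is a contradiction, so it suffices to find the two paths.

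(i) By symmetry, let $\theta>c$. Take $D^2(t)=t$ and $t_0=0$. Along the path $\theta-\xi\e^{-\mu u}$, the discounted proceeds of a sale and the discounted cost of a purchase are
\[
S(u)=(\theta-c)\e^{-ru}-\xi\e^{-\lambda u},\qquad\Pi(u)=(\theta+c)\e^{-ru}-\xi\e^{-\lambda u}.
\]
For $y_0$ take $\xi=\xi_0>\theta+c$. Then $\Pi(0)<0$ and $\Pi(u)>\Pi(0)$ for $u>0$. The function $S$ is negative at $0$, positive for large $u$, and tends to zero. So it attains a positive maximum at some $d>0$. Set
\[
T=d+1,\qquad D^1(u)=(d+Ku)\wedge T,\qquad K>\e^{\lambda d}.
\]
Buying at $0$ and selling at $d$ is allowed and profitable, and every later purchase is strictly worse. Hence (b) holds for every $\eta$. For large $\xi$, the function $S$ increases on $[0,T]$, and buying at $u$ yields $S(D^1(u))-\Pi(u)$. The derivative of this profit at $u=0$ is $\xi\lambda(K\e^{-\lambda d}-1)+O(1)$, which is positive. Such a $\xi>\xi_0$ gives a path $y_1$ that satisfies (a), and (c) for small $\eta$.

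(ii) By symmetry, let $\theta<0$. Put $\alpha=\mu r|\theta|/2$, and define $\delta$ by $c=32\alpha\delta^2$. Take $T'=10\delta$ and $T=15\delta$. Consider at time $t_0=5\delta$ a long position opened at time $0$. Measure time from $t_0$ in units of $\delta$, and cash in units of $\alpha\delta^2$. The position must be closed by time $5$. One further round trip is available, with deadline $10$ and cost $64+O(\delta)$.

For $v\in\{1,2\}$, consider the decreasing price path that passes the root $\mu\theta/\lambda$ of $H$ at time $v$. By Taylor's formula, its discounted price at time $u$ is a constant plus $(u-v)^2+O(\delta)$. A short round trip cannot cover its cost. So, up to a constant and a uniform error $O(\delta)$, selling at $\zeta\in[0,5]$ and continuing optimally yields
\[
R_v(\zeta)=(\zeta-v)^2+\Big[(10-v)^2-\big((\zeta-v)^+\big)^2-64\Big]^+ .
\]
We have $R_1(\zeta)=17+((1-\zeta)^+)^2$, whose only maximizer is $0$. On the other hand, $R_2(\zeta)=(\zeta-2)^2$ is at most $4$ on $[0,1]$, while $R_2(5)=9$. The path with $v=2$ is the higher one. For small $\delta$, properties (a)--(c) therefore hold with $v=1$ for $y_0$, $v=2$ for $y_1$, and $\eta=\delta$.
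\end{proof}

\begin{small}
\section*{References}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=1pt}
\item Angenent, S. (1988). The zero set of a solution of a parabolic equation. \emph{J. Reine Angew. Math.} 390, 79--96.
\item Avellaneda, M. and Lee, J.-H. (2010). Statistical arbitrage in the US equities market. \emph{Quant. Finance} 10, 761--782.
\item Caffarelli, L. A. (1998). The obstacle problem revisited. \emph{J. Fourier Anal. Appl.} 4, 383--402.
\item Carmona, R. and Touzi, N. (2008). Optimal multiple stopping and valuation of swing options. \emph{Math. Finance} 18, 239--268.
\item Gatev, E., Goetzmann, W. and Rouwenhorst, K. (2006). Pairs trading: performance of a relative-value arbitrage rule. \emph{Rev. Financ. Stud.} 19, 797--827.
\item Ha, G. and Jeon, J. (2026). Corners of free boundaries in pairs trading with asymmetric fees. arXiv:2612.10380.
\item Jacka, S. D. (1993). Local times, optimal stopping and semimartingales. \emph{Ann. Probab.} 21, 329--339.
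\item Karatzas, I. and Shreve, S. E. (1998). \emph{Methods of Mathematical Finance}. Springer.
\item Karlin, S. (1968). \emph{Total Positivity}. Stanford University Press.
\item Kitapbayev, Y. and Leung, T. (2017). Optimal mean-reverting spread trading: nonlinear integral equation approach. \emph{Ann. Finance} 13, 181--203. arXiv:1701.00875.
\item Kitapbayev, Y. and Leung, T. (2018). Mean reversion trading with sequential deadlines and transaction costs. \emph{Int. J. Theor. Appl. Finance} 21, 1850004. arXiv:1707.03498.
\item Kitapbayev, Y. and Leung, T. (2025). A coupled optimal stopping approach to pairs trading over a finite horizon. \emph{Comput. Econ.}
\item Leung, T. and Li, X. (2015). Optimal mean reversion trading with transaction costs and stop-loss exit. \emph{Int. J. Theor. Appl. Finance} 18, 1550020.
\item Lieberman, G. M. (1996). \emph{Second Order Parabolic Differential Equations}. World Scientific.
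\item Lipton, A. and L\'opez de Prado, M. (2020). A closed-form solution for optimal mean-reverting trading strategies. arXiv:2003.10502.
\item Ngo, M.-M. and Pham, H. (2016). Optimal switching for the pairs trading rule: a viscosity solutions approach. \emph{J. Math. Anal. Appl.} 441, 403--425.
\item Peskir, G. (2005). On the American option problem. \emph{Math. Finance} 15, 169--181.
\item Peskir, G. and Shiryaev, A. (2006). \emph{Optimal Stopping and Free-Boundary Problems}. Birkh\"auser.
\item Zervos, M., Johnson, T. C. and Alazemi, F. (2013). Buy-low and sell-high investment strategies. \emph{Math. Finance} 23, 560--578.
\end{list}
\end{small}

\end{document}
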